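# Out-of-plane Instability of Angle-constrained Circular Formations under Bearing-only Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a ring of $n\ge4$ agents, each of which regulates the angle between its two neighbors by the bearing-only control law of Zhao, Lin, Peng, Chen and Lee. That law is locally stabilizing in the plane. We ask what happens when the agents can leave the plane. Assuming that no target angle is $0$ or $\pi$, we prove that a target formation is Lyapunov stable in space if and only if it is nonplanar or is a planar quadrilateral of zero signed area. Near every other planar target, arbitrarily small perturbations can cause a drift of fixed size through parallel polygons, which we describe by a linear differential equation. If the target angles are those of the regular convex $n$-gon, every nonplanar initial formation ends in a collision, in finite time or asymptotically. If they are those of the regular pentagram, every nonplanar formation starting near a target grows without bound while its angle errors vanish. For the smooth version of the law its size is $t^{1/\sqrt5+o(1)}$.

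## I. Introduction

Angles are natural constraints for formations of camera-equipped agents, since they require neither ranges nor a common frame. Two features of angle-based control motivate this paper.

The first concerns the information that an agent uses. Motion along angle bisectors has been used to stabilize triangles [3], rings of any size [1], [2], and angle-rigid formations [4], all in the plane. The law of [1] involves only the inner product and the difference of two unit vectors. It never refers to the plane, so aerial vehicles can run it unchanged.

The second concerns the dependence among the constraints. The signed angles of a planar ring have a constant sum, and the stability proof in [1] relies on this fact. In space the sum changes to second order in the heights of the agents. Redundant constraints are known to cause persistent motion when the sensors disagree [5], [6]. Stabilization by angles in space has been studied under rigidity hypotheses [7], [8], which a ring does not satisfy.

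We ask whether the planar formations of [1] survive a small perturbation out of their plane, with exact sensors and feasible target angles. To our knowledge this question has not been considered. For $n\ge4$ and target angles different from $0$ and $\pi$, we obtain the following answers.

- A slightly warped ring drifts through the polygons parallel to it. In the limit, the distance traveled depends on the direction of the vertical perturbation and not on its size (Theorem 1).
- The only stable planar targets are the quadrilaterals of zero signed area (Theorem 2).
- The other planar targets remain unstable under every $C^1$ memoryless bearing-only law that is independent of the local frames and their handedness, stabilizes the planar linearization, and makes every agent react to first order (Theorem 3).
- For convex targets, every nonplanar start with small angle errors ends in a collision, possibly in infinite time. For equiangular convex targets no smallness is needed (Theorem 4).
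- For stars with an odd number of tips whose angles sum to $\pi$, every nearby nonplanar start expands without bound (Theorem 5).

Several tools are borrowed. These are Fenchel's theorem for polygons [9], the rank invariance of scalar-coupled systems [10], and Łojasiewicz's method for bounding the length of a gradient trajectory. Our quadratic form is minus the area form, whose signature is due to Bavard and Ghys [11] (see also [12]). Such forms also describe singular spherical linkages [13]. The Lyapunov function is that of [1].

Section II states the problem and Section III collects lemmas. Section IV decides stability. Section V follows convex and star formations to the end of their motion. Section VI gives examples and Section VII concludes.

## II. Problem Formulation

Indices are taken modulo $n$, where $n\ge4$. Let $\nu=[0,0,1]^T$ and $\mathbf 1=[1,\dots,1]^T$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the target and the control law, but not on time. We write $f\asymp f'$ if $cf'\le f\le Cf'$.

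### A. Target Formations in Space

A *formation* is a point $z=(z_1,\dots,z_n)\in(\mathbb R^3)^n$ whose edge lengths $\ell_i=\|z_{i+1}-z_i\|$ are positive. Its bearings, perimeter and turning angles are
$$g_i=\frac{z_{i+1}-z_i}{\ell_i},\qquad L=\sum_i\ell_i,\qquad k_i=\arccos(g_{i-1}^Tg_i)\in[0,\pi].$$
The unsigned angle subtended at agent $i$ is $\pi-k_i$. A *target formation* is one with $k_i=k_i^*$ for all $i$. As in [1], we assume the following throughout.

**Assumption 1.** $0<k_i^*<\pi$ for all $i$.

A planar target formation $p$ is always placed in the horizontal plane $\nu^\perp$. We denote its bearings by $g_i^0$, its edge lengths by $d_i$, and its signed turning angles by $\kappa_i=s_ik_i^*$, where $s_i=\pm1$. Moving every edge a distance $r$ to its left gives the *parallel polygon*
$$p_i(r)=p_i+rX_i,\qquad X_i=\frac{g_i^0-g_{i-1}^0}{\sin\kappa_i}.$$
Its edge vectors are $d_i(r)g_i^0$, where
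$$d_i(r)=d_i-r\tau_i,\qquad \tau_i=\tan\frac{\kappa_i}2+\tan\frac{\kappa_{i+1}}2 .$$
Let $I=(r_-,r_+)$ be the interval on which all $d_i(r)>0$. Every $p(r)$ with $r\in I$ is a target formation.

### B. Control Law

For $a\in(0,1]$, the law of [1] is
$$\dot z_i=\sigma_i(g_i-g_{i-1}),\qquad \sigma_i=\operatorname{sgn}(\varepsilon_i)|\varepsilon_i|^a,\qquad \varepsilon_i=\cos k_i^*-\cos k_i. \tag{1}$$
A *solution* is a maximal solution in the set of formations, defined on $[0,T)$ with $T\le\infty$. Our statements apply to every solution, so uniqueness is not needed when $a<1$. A target $p$ is *stable* if all solutions starting sufficiently near $p$ remain in any prescribed neighborhood of $p$.

We use the quantities
$$W=\|\varepsilon\|_{1+a},\qquad w_i=\sigma_i\,g_{i-1}\times g_i,\qquad \Phi=\sum_i\|w_{i+1}-w_i\|.$$
Note that $\|\dot z_i\|\le2W^a$ and $\Phi\le CW^a$.

## III. Preliminary Results

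**Lemma 1.** (i) (Fenchel's theorem [9].) Every formation satisfies $\sum k_i\ge2\pi$, with equality only if it is planar.

(ii) If $n$ is odd, any unit vectors $g_1,\dots,g_n$ satisfy $\sum k_i\le(n-1)\pi$. If equality holds and all $k_i\in(0,\pi)$, the vectors are coplanar and all turns have the same sign.

*Proof of (ii).* The points $(-1)^ig_i$, $0\le i\le n$, form a spherical path between antipodal points, with steps $\pi-k_i$. Its length is at least $\pi$, with equality only for a half great circle. ∎

**Lemma 2** (cf. [10])**.** A solution of (1) is planar at all times or at none. If $\int_0^TW^a\,dt<\infty$, then $z(t)$ converges as $t\to T$. If moreover the limit has positive edge lengths, then $T=\infty$ and the limit is a target formation, which is planar if and only if $z(0)$ is.

*Proof.* The $n\times4$ matrix $Z$ with rows $[z_i^T,1]$ satisfies $\dot Z=G(t)Z$ with $\|G\|\le CW^a/\min_i\ell_i$. Hence its rank is constant. Convergence follows from $\|\dot z_i\|\le2W^a$.

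Suppose that the limit is a formation. Then $T=\infty$ by maximality, and $W\to0$. Also $\int_0^\infty\|G\|\,dt<\infty$, so the transition matrix converges. Its limit is invertible by Liouville's formula, so the rank is preserved in the limit. ∎

For the rest of this section fix a planar target $p$. Define a quadratic form $Q$ and a symmetric matrix $B$ by
$$Q(\psi)=\tfrac12\psi^TB\psi=\sum_i\frac{(\psi_{i-1}^2+\psi_i^2)\cos\kappa_i-2\psi_{i-1}\psi_i}{2\sin\kappa_i}.$$
Thus
$$(B\psi)_i=(\cot\kappa_i+\cot\kappa_{i+1})\psi_i-\frac{\psi_{i-1}}{\sin\kappa_i}-\frac{\psi_{i+1}}{\sin\kappa_{i+1}}. \tag{2}$$
A height vector $h\in\mathbb R^n$ has *slopes* $(h_{i+1}-h_i)/d_i$. The slope vectors fill the hyperplane $d^\perp$. We call $h$ *warping* if the points $p_i+h_i\nu$ are not coplanar.

**Lemma 3** (cf. [11])**.**

(i) $\operatorname{Null}(B)$ has dimension two and consists of the slope vectors of the non-warping heights.

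(ii) $Q$ vanishes identically on $d^\perp$ if and only if $n=4$ and $p$ has zero signed area.

(iii) Let $p$ be a simple counterclockwise polygon with $n_c$ convex and $n_r$ reflex vertices. Then $B$ has $n_c-3$ positive and $n_r+1$ negative eigenvalues. On $d^\perp/\operatorname{Null}(B)$, the form $Q$ has signature $(n_c-3,n_r)$.

*Proof.* (i) The non-warping heights are the affine functions of $p_i$. Their slopes $v^Tg_i^0$ solve $B\psi=0$. Since (2) is a three-term recurrence, there are no other solutions.

(ii) Let $x_i=-(\nu\times g_i^0)^Tp_i$ be the support numbers of $p$. Intersecting consecutive edge lines gives
$$p_i^Tg_i^0=\frac{x_i\cos\kappa_i-x_{i-1}}{\sin\kappa_i},\qquad p_{i+1}^Tg_i^0=\frac{x_{i+1}-x_i\cos\kappa_{i+1}}{\sin\kappa_{i+1}}.$$
Hence $Bx=-d$, and $Q(x)=-\frac12\sum d_ix_i$ is minus the signed area. So $d^\perp/\operatorname{Null}(B)$ is the $B$-orthogonal complement of $x$ in a nondegenerate space of dimension $n-2$. The form can vanish on it only if $2(n-3)\le n-2$, that is, $n=4$. The complement is then a line, on which $Q$ vanishes exactly when $Q(x)=0$.

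(iii) Let $\alpha_i\in(0,\pi)$ equal $\kappa_i$ modulo $\pi$. Then $\sum\alpha_i=N\pi$ with $N=n_r+2$. After changing the signs of suitable $\psi_i$, the form $Q$ becomes the same expression in the $\alpha_i$, on sequences with $\psi_{i+n}=(-1)^N\psi_i$.

For every $\alpha\in(0,\pi)^n$ with sum $N\pi$, the null space is spanned by the cosines and the sines of the partial sums of $\alpha$. The signature is therefore constant on this convex set. At $\alpha_i=N\pi/n$ the eigenvalues are
$$\frac{2\big(\cos(N\pi/n)-\cos(j\pi/n)\big)}{\sin(N\pi/n)},\qquad -n<j\le n,\quad j\equiv N \pmod 2 .$$
Of these, $N-1$ are negative and $n-N-1$ are positive. Since $Q(x)<0$, passing to the complement of $x$ removes one negative direction. ∎

Let $\mathcal U$ be a sufficiently small rotation-invariant neighborhood of $g^0$ in $(S^2)^n$. On $\mathcal U$ we write $w_i=u_ib_i$, where
$$u_i=\sigma_i\sin(s_ik_i),\qquad b_i=\frac{g_{i-1}\times g_i}{\sin(s_ik_i)}.$$
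The unit vectors $b_i$ are close to one another, and $\|u\|\asymp W^a$. Put
$$\delta_i=s_i(k_i-k_i^*),\qquad K=\sum_i\delta_i,\qquad D=\sum_i\|b_{i+1}-b_i\|.$$
The number $u_i$ has the sign of $\delta_i$. We call $g$ *coherent* if the $\delta_i$ are all positive or all negative. Planar formations have $K=0$ and are never coherent, which is the fact used in [1].

**Lemma 4.** For $g$ near $g^0$ and $\psi_i=\nu^Tg_i$,
$$K=Q(\psi)+O(\|\psi\|^2\|g-g^0\|),\qquad \|b_{i+1}-b_i\|=|(B\psi)_i|+O(\|\psi\|\,\|g-g^0\|). \tag{3}$$
On $\mathcal U$,
$$|u_i-u_j|\le C\Phi,\qquad W^aD\le C\Phi,\qquad W^{a+1/2}\le C\Phi, \tag{4}$$
$$W\le|K|\ \text{ if $g$ is coherent},\qquad W^a\le C\Phi\ \text{ otherwise}. \tag{5}$$

*Proof.* Let $\tilde\kappa_i$ be the signed angle between the horizontal projections of $g_{i-1}$ and $g_i$. Then $\sum\tilde\kappa_i=\sum\kappa_i$, and
$$\cos k_i=\sqrt{(1-\psi_{i-1}^2)(1-\psi_i^2)}\,\cos\tilde\kappa_i+\psi_{i-1}\psi_i .$$
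So $s_ik_i-\tilde\kappa_i$ equals the $i$th term of $Q$, with $\tilde\kappa_i$ in place of $\kappa_i$, up to $O(\|\psi\|^4)$. Summing gives the first formula in (3). For the second, use
$$\|b_i\times b_{i+1}\|=\frac{|\det(g_{i-1},g_i,g_{i+1})|}{\sin k_i\sin k_{i+1}}$$
and expand the determinant along the vertical components.

The two terms on the right of
$$w_{i+1}-w_i=(u_{i+1}-u_i)\frac{b_i+b_{i+1}}2+\frac{u_i+u_{i+1}}2(b_{i+1}-b_i) \tag{6}$$
are orthogonal. The first term gives $|u_i-u_j|\le C\Phi$. Hence $\|u\|_\infty\le\frac12|u_i+u_{i+1}|+C\Phi$ for each $i$, and the second term gives $W^aD\le C\Phi$.

If $g$ is coherent, then $W\le\sum|\delta_i|=|K|$. Otherwise $\|u\|_\infty\le\max_{i,j}|u_i-u_j|$. This proves (5).

Finally, rotate so that $b_1=\nu$ and $g_1=g_1^0$. Then $|\psi_i|=|(b_1-b_i)^Tg_i|\le D$, so $|K|\le CD^2$ by (3). In the coherent case it follows that $W^{a+1/2}\le CW^aD\le C\Phi$. In the other case the same bound follows from (5). ∎

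## IV. Stability Analysis

### A. Basic Stability Analysis

Resolving $\dot z_{i+1}-\dot z_i$ along and across $g_i$ gives
$$\dot\ell_i=-\sigma_i(1-\cos k_i)-\sigma_{i+1}(1-\cos k_{i+1}), \tag{7}$$
$$\ell_i\dot g_i=(I_3-g_ig_i^T)(\sigma_{i+1}g_{i+1}+\sigma_ig_{i-1})=(w_{i+1}-w_i)\times g_i. \tag{8}$$
The function $V=W^{1+a}/(1+a)$ has derivative $-\sum(\sigma_{i+1}g_{i+1}+\sigma_ig_{i-1})^T\dot g_i$. Both $w_i$ and $w_{i+1}$ are orthogonal to $g_i$. By (8) and the Cauchy–Schwarz inequality,
$$\dot V=-\sum_i\frac{\|w_{i+1}-w_i\|^2}{\ell_i}\le-\frac{\Phi^2}{L}. \tag{9}$$
Thus $W$ is nonincreasing, and a solution that reaches $W=0$ stays at rest. We differentiate $W$ only where it is positive, so that $\dot V=W^a\dot W$.

While $g\in\mathcal U$, (4) and (9) give $-\frac{d}{dt}W^{1/2}\ge c\Phi/L$. On any such time interval,
$$\int_{t'}^{t''}\frac{\Phi}{L}\,dt\le CW(t')^{1/2}. \tag{10}$$

**Lemma 5.** Every nonplanar target formation is stable.

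*Proof.* At such a target the vectors $g_{i-1}\times g_i$ are nonzero and not all parallel. Hence the linear map $\sigma\mapsto(w_{i+1}-w_i)_i$ is injective, and $\Phi\ge cW^a$ nearby. By (9), $\dot W\le-cW^a$. The agents therefore travel at most $C\int W^a\,dt\le CW(0)$ while in this neighborhood, which proves stability. ∎

### B. Drift and Instability of Planar Formations

Fix a planar target $p$ and a warping vector $h$. On $I$, consider the linear system
$$H_i'(r)=\frac{\Psi_i-\Psi_{i-1}}{\sin\kappa_i},\qquad \Psi_i=\frac{H_{i+1}-H_i}{d_i(r)},\qquad H(0)=h. \tag{11}$$
Since $\tan(\kappa/2)-1/\sin\kappa=-\cot\kappa$, the slopes satisfy $d_i(r)\Psi_i'=-(B\Psi)_i$. Every point of $\operatorname{Null}(B)$ is an equilibrium of this equation, so $B\Psi$ never vanishes. Consequently $q(r)=Q(\Psi(r))$ satisfies
$$q'(r)=-\sum_i\frac{(B\Psi)_i^2}{d_i(r)}<0.$$
Let $r_*$ be the zero of $q$ if there is one. Otherwise put $r_*=r_+$ if $q>0$, and $r_*=r_-$ if $q<0$.

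**Theorem 1.** Consider solutions of (1) with initial heights $\nu^Tz_i(0)=\mu h_i$, where $\mu>0$, and let $\Delta=\|z(0)-p\|$.

(i) Suppose $r_*\in I$. For all sufficiently small $\Delta$, the solution exists for all time and stays within $O(\Delta)$ of $\{p(r):r\text{ between }0\text{ and }r_*\}$. It converges to a nonplanar target formation $p(r_*)+O(\Delta)$.

(ii) Suppose $r_*\notin I$, and fix $\bar r$ strictly between $0$ and $r_*$. For all sufficiently small $\Delta$, the solution follows the parallel polygons within $O(\Delta)$ until it reaches $p(\bar r)+O(\Delta)$ at a finite time.

The constants depend on $p$, $a$, $h$ and $\bar r$.

*Proof.* Step 1 shows that the bearings hardly move. Step 2 compares the solution with (11). Step 3 finds the direction of the drift.

Let $J\subset I$ be a compact interval with $0$ in its interior, and put
$$r(t)=\int_0^tu_1\,dt',\qquad S(t)=\int_0^tW^a\,dt'.$$
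Let $[0,t_1)$ be the largest interval on which $r\in\operatorname{int}J$, $S<S_0$ and $\|z-p(r)\|<R$. Here $R$ is fixed so small that Lemma 4 applies and the lengths are bounded away from zero. The number $S_0$ is chosen in Step 2. The constants $c,C$ may depend on $J$ and $h$ but not on $S_0$, whereas the $O$ terms may also depend on $S_0$.

The heights $y_i=\nu^Tz_i$ satisfy
$$\dot y_i=\frac{u_i}{\sin(s_ik_i)}\left(\frac{y_{i+1}-y_i}{\ell_i}-\frac{y_i-y_{i-1}}{\ell_{i-1}}\right). \tag{12}$$

*Step 1.* Let $t_0$ be the infimum of the coherent times in $[0,t_1)$, or $t_1$ if there are none. Before $t_0$, (5) and (9) give $\dot W\le-cW^a$. Hence $S(t_0)\le CW(0)\le C\Delta$, and (12) gives $\|y\|\le C\mu$ up to $t_0$.

If $t_0<t_1$, then $W(t_0)\le|K(t_0)|\le C\mu^2$ by continuity, (5) and (3). Using (10) and $\mu\le C\Delta$, we obtain in either case
$$\int_{t_0}^{t_1}\Phi\,dt\le C\mu,\qquad \int_0^{t_1}\Phi\,dt\le C\Delta. \tag{13}$$
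By (8), $\|g-g^0\|\le C\Delta$ on $[0,t_1)$.

*Step 2.* By (4) and Step 1, $\dot z_i=\dot rX_i+O(\Phi+\Delta W^a)$. Therefore
$$z=p(r)+O(\Delta). \tag{14}$$
Write (11) as $H'=A(r)H$, and let $Y(r)$ be its fundamental matrix. Equation (12) becomes $\dot y=(\dot rA(r)+E(t))y$ with $\|E\|=O(\Phi+\Delta W^a)$, so $\int\|E\|\,dt=O(\Delta)$. Grönwall's inequality applied to $Y(r)^{-1}y$ gives $y=\mu(H(r)+O(\Delta))$. By (3),
$$K=\mu^2\big(q(r)+O(\Delta)\big),\qquad D=\mu\big(\|B\Psi(r)\|_1+O(\Delta)\big). \tag{15}$$

Thus $D\ge c\mu$ once $\Delta$ is small in terms of $S_0$. Then (4) and (13) give
$$S\le C\Delta+\frac C\mu\int_{t_0}^{t_1}\Phi\,dt\le C_1,$$
with $C_1$ independent of $S_0$. Choose $S_0=C_1+1$. By this bound and (14), for small $\Delta$ either $r$ reaches $\partial J$ at a time $t_1<T$, or $t_1=T$.

In the second case Lemma 2 shows that $T=\infty$ and that $z$ converges to a target formation. The limit is nonplanar because $D\ge c\mu$. Since $K\to0$, (15) gives $q(r(\infty))=O(\Delta)$.

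*Step 3.* At coherent times, $\dot r=u_1$ has the sign of $K$. By (5) and (13), the total variation of $r$ over all other times is $O(\Delta)$.

For (i), take $J$ with $0$ and $r_*$ in its interior. Since $q'\le-c$ on $J$, (15) shows that $K$ has the sign of $r_*-r$ outside an $O(\Delta)$ neighborhood of $r_*$. Hence $r$ stays within $O(\Delta)$ of the interval between $0$ and $r_*$, and never reaches $\partial J$. The second case holds, and $r(\infty)=r_*+O(\Delta)$.

For (ii), suppose $q>0$, the other sign being symmetric. Take $J$ with right endpoint $\bar r$. Then $K>0$, so $r\ge-O(\Delta)$. The second case is impossible because $\min_Jq>0$. Hence $r$ reaches $\bar r$. ∎

**Theorem 2.** Under Assumption 1, a target formation of $n\ge4$ agents is stable for (1) in $\mathbb R^3$ if and only if it is nonplanar or is a planar quadrilateral of zero signed area.

*Proof.* Lemma 5 covers nonplanar targets. Let $p$ be planar and not a quadrilateral of zero signed area. By Lemma 3(ii), some warping $h$ has $q(0)\ne0$. Then $r_*\neq0$, and Theorem 1 shows that $p$ is unstable.

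Now let $p$ be a quadrilateral of zero signed area, and let $z(0)$ be near $p$. After a small rigid motion, agents $1,2,3$ have height zero. If agent $4$ does too, the solution is planar, so $\Phi\ge cW^a$ by (5) and the proof of Lemma 5 applies. Otherwise Theorem 1(i) applies with $h=\pm[0,0,0,1]^T$, and $r_*=0$ by Lemma 3(ii). ∎

**Corollary 1.** Let $p$ be a simple counterclockwise polygon.

(i) If $p$ is convex, then $r_*=r_+$ for every warping $h$, so the drift is inward.

(ii) If $p$ has exactly three convex vertices, then $r_*=r_-$ for every warping $h$, so the drift is outward.

(iii) Otherwise every number sufficiently close to zero, of either sign, equals $r_*$ for some warping $h$.

*Proof.* Apply Lemma 3(iii). In (i), every $p(r)$ with $r\in I$ is convex, so $q>0$. In (ii), $B$ is negative semidefinite, so $q<0$. In (iii), $p(r)$ is simple for small $r$, and $Q$ is indefinite on its slope vectors. Choose one outside $\operatorname{Null}(B)$ with $Q=0$, and solve (11) back to $0$. ∎

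### C. Other Control Laws

Suppose that each agent's velocity is a function of its two bearings that commutes with all rotations and reflections. For $0<k_i<\pi$ the law then has the form
$$\dot z_i=\alpha_i(k_i)g_{i-1}+\beta_i(k_i)g_i. \tag{16}$$
Assume that $\alpha_i,\beta_i$ are $C^1$ and vanish at $k_i^*$. Near a planar target $p$ we can write $\dot z_i=\delta_iv_i(z)$ and $\dot\delta=M(z)\delta$, with $v_i$ and $M$ continuous. By (3), $\nabla K(p)=0$, so $\mathbf 1^TM(p)=0$. The restriction of $M(p)$ to $\mathbf 1^\perp$ is the linearized angle dynamics in the plane.

**Theorem 3.** Let $p$ be a planar target other than a quadrilateral of zero signed area. If $M(p)$ is Hurwitz on $\mathbf 1^\perp$ and $v_i(p)\ne0$ for every $i$, then $p$ is unstable for (16) in $\mathbb R^3$.

*Proof.* There is $\xi\in\operatorname{Null}(M(p))$ with $\mathbf 1^T\xi=1$. Write $\delta=K\xi+\zeta$ with $\zeta\perp\mathbf 1$, and put $\bar v=(\xi_iv_i(p))_i\neq0$. In the ball of radius $R$ about $p$,
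$$\dot\zeta=M(p)\zeta+o(1)\|\delta\|,\qquad \dot K=o(1)\|\delta\|,$$
where $o(1)\to0$ as $R\to0$.

Measure $\zeta$ in a Lyapunov norm of $M(p)$. Choose $\eta>0$ small and then $R$ small. While a solution is in the ball, it cannot leave the cone $\{|\zeta|<\eta|K|\}$, and $K$ keeps its sign. In this cone,
$$\operatorname{sgn}(K)\,\bar v^T\dot z\ge\tfrac12\|\bar v\|^2|K|.$$
So a solution that starts in the cone and stays in the ball forever has $\int_0^\infty|K|\,dt\le CR$. Its heights satisfy $\|\dot y\|\le C|K|\,\|y\|$, and hence $\|y(t)-y(0)\|\le CR\|y(0)\|$.

By Lemma 3(ii), choose $h$ with $q(0)\ne0$. If $y(0)=\mu h$ with $\mu>0$, then (3) gives $K(t)=\mu^2(q(0)+O(R))$ for all $t$. For small $R$ this contradicts the integrability of $|K|$.

It remains to find points of the cone with heights $\mu h$ arbitrarily near $p$. The vectors $v_i(p)$ are horizontal and $M(p)$ has range $\mathbf 1^\perp$. So $\zeta$, as a function of the horizontal positions, is a submersion at $p$. For small $\mu$, the implicit function theorem gives a formation with heights $\mu h$ and $\zeta=0$, which tends to $p$ as $\mu\to0$. It has $K\neq0$ by (3). ∎

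**Remark 1.** The condition $v_i(p)\ne0$ cannot be dropped. In (1), set $\sigma_1=0$ and omit $\varepsilon_1$ from $W$. Then (9) still holds, and $w_1=0$ gives $\Phi\ge cW^a$ near $p$. The proof of Lemma 5 shows that $p$ is stable and that the other $n-1$ errors tend to zero. By (3), the remaining error is $O(\|z(0)-p\|^2)$. Switching off one agent thus restores stability at the price of a second-order error. Removing a redundant constraint is also the remedy for biased sensors in [6].

## V. Formation Behaviors in Space

Theorem 1(ii) does not describe the end of the motion. We now do so at the two extremes of Lemma 1.

**Theorem 4.** Suppose $\sum k_i^*=2\pi$. There is $W_*>0$, depending only on $a$ and the target angles, with the following property. In every solution of (1) with $W(0)\le W_*$, the agents travel at most $CL(0)$, and $z(t)$ converges as $t\to T$. If $z(0)$ is nonplanar, two neighbors coincide in the limit. If all $k_i^*=2\pi/n$, one may take $W_*=\infty$.

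*Proof.* By (7), $\dot L=-2\sum\sigma_i(1-\cos k_i)$ is a function of $g$ alone. Steps 1 and 2 show that there are $\eta>0$ and $W_*$ such that every formation with $0<W\le W_*$ satisfies
$$\Phi>\eta W^a\quad\text{or}\quad \dot L\le-\eta W^a. \tag{17}$$
If this fails, there is a sequence of formations with $\Phi/W^a\to0$, $\liminf\dot L/W^a\ge0$ and $g\to\bar g$. Excluding $W\to0$ proves (17) for some $W_*>0$. Excluding a positive limit of $W$ as well proves it for $W_*=\infty$.

*Step 1: the case $W\to0$.* Along a subsequence, all $w_i/W^a$ tend to one vector $w\neq0$. Hence $\sigma_i/W^a\to c_i\ne0$ and $c_i\,\bar g_{i-1}\times\bar g_i=w$. The $\bar g_i$ lie in $w^\perp$ and turn about $w$ by the angles $\operatorname{sgn}(c_i)k_i^*$. These sum to $2\pi$, $-2\pi$ or $0$.

If the sum is $2\pi$, then all $c_i>0$ and $\dot L/W^a$ has a negative limit, a contradiction. If it is $-2\pi$, then eventually $k_i<k_i^*$ for all $i$, contrary to Lemma 1(i).

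If the sum is $0$, the direction angle of $\bar g_i$ is periodic in $i$, with total increase $\pi$ and total decrease $\pi$. Its range has length at least $\pi$, because the convex hull of the $\bar g_i$ contains the origin. The negative turns are therefore consecutive, say at the vertices $2,\dots,j$. The vectors $\bar g_1,\dots,\bar g_j$ trace a half circle, and the remaining $\bar g_i$ lie in its interior.

Far along the sequence, the spherical path $g_1,\dots,g_j$ has length $\sum_{i=2}^jk_i<\pi$. Its midpoint $m$ therefore satisfies $m^Tg_i>0$ for $i\le j$. The same holds for $i>j$, since $m$ tends to the midpoint of the half circle. This contradicts $\sum\ell_ig_i=0$.

*Step 2: the case where all $k_i^*=k^*=2\pi/n$ and $W$ has a positive limit.* At $\bar g$, all $w_i$ equal one vector $w$. Also $\dot L\ge0$ and $\sum k_i\ge2\pi$ there.

If $w=0$, every $k_i$ is $0$, $k^*$ or $\pi$. The value $\pi$ would make $\dot L<0$. Then $\sum k_i\ge2\pi$ forces all $k_i=k^*$, contradicting $W>0$.

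If $w\ne0$, the signed turns $\chi_i\in(-\pi,\pi)$ about $w$ satisfy $\sigma_i\sin\chi_i=\|w\|$. So for each $i$, either $\chi_i>k^*$ or $-k^*<\chi_i<0$. Their sum is a multiple of $2\pi$ greater than $-2\pi$, and is thus nonnegative. Since $\tan(k/2)/k$ increases on $(0,\pi)$, both alternatives give $\tan(\chi_i/2)>\chi_i\tan(k^*/2)/k^*$. Hence
$$\dot L=-2\|w\|\sum_i\tan\frac{\chi_i}2<0,$$
again a contradiction. This proves (17).

*Step 3: integration.* When $\Phi>\eta W^a$, (9) gives $W^a\le-\eta^{-2}L\dot W$. Since always $\dot L\le CW^a$, both alternatives in (17) imply $\dot L+\eta W^a\le-C_2L\dot W$ for a constant $C_2$. Therefore
$$\frac d{dt}\big(Le^{C_2W}\big)\le-\eta W^a,\qquad\text{and so}\qquad\int_0^TW^a\,dt\le CL(0).$$
This gives the bound on the distance traveled and the convergence. If $z(0)$ were nonplanar and the limit had positive edge lengths, Lemma 2 would produce a nonplanar target formation. Lemma 1(i) excludes this. ∎

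**Theorem 5.** Let $n$ be odd, let $\sum k_i^*=(n-1)\pi$, and let $p$ be a target formation. Every solution of (1) with $z(0)$ nonplanar and sufficiently near $p$ exists for all time and satisfies
$$W>0,\qquad W\to0,\qquad \ell_i\to\infty,\qquad \ell_i/\ell_j\to\tau_i/\tau_j .$$
If $n=5$ and all $k_i^*=4\pi/5$, then moreover
$$\lim_{t\to\infty}\frac{\log L(t)}{\log t}=\frac1{1+a(\sqrt5-1)}. \tag{18}$$

*Proof.* By Lemma 1(ii), $p$ is planar, and after a reflection all $s_i=1$. By Lemmas 1(ii) and 2, $K<0$ along the solution, so $W>0$. Put $S=\int_0^tW^a\,dt'$ and $\rho=-\int_0^tu_1\,dt'$.

*Step 1: unbounded growth.* Consider the initial interval on which $g\in\mathcal U$. Some $u_j$ is negative, so (4) gives $-u_i\ge cW^a-C\Phi$ for every $i$. By (7),
$$\dot\ell_i=-u_i\tan\frac{k_i}2-u_{i+1}\tan\frac{k_{i+1}}2\ge c_0W^a-C\Phi \tag{19}$$
for some $c_0>0$. Also $L\le L(0)+CS$. Hence (10) gives $\int_0^t\Phi\,dt'\le CW(0)^{1/2}(L(0)+S)$.

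For $z(0)$ near $p$ it follows that $\ell_i\ge\frac12(\ell_i(0)+c_0S)$, and so $\ell_i\asymp L\asymp1+S$. By (8) and (10), the total variation of $g$ is at most $CW(0)^{1/2}$. Thus $g$ never leaves $\mathcal U$, $T=\infty$, and $g$ converges.

If $S$ were bounded, Lemma 2 would give a nonplanar target formation, contrary to Lemma 1(ii). So $S\to\infty$ and $\ell_i\to\infty$.

*Step 2: the limiting shape.* By (4) and (10), $\int_0^\infty W^{a+1/2}/L\,dt<\infty$. Since $L\le C(1+t)$ and $W$ is monotone, $W\to0$.

Since $\int_0^\infty\Phi/(1+S)\,dt<\infty$ and $S$ increases to infinity, $\int_0^t\Phi\,dt'=o(S)$. The equality in (19) reads $\dot\ell_i=\tau_i\dot\rho+O(\Phi)+o(W^a)$. Hence $\ell_i=\tau_i\rho+o(S)$ and $\rho\asymp S$ for large $t$, which gives the limit of $\ell_i/\ell_j$.

*Step 3: the rate for the pentagram.* We have $\dot k_i=(b_i\times g_i)^T\dot g_i-(b_i\times g_{i-1})^T\dot g_{i-1}$. With (8) and (6), this gives
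$$\dot K=-\sum_i\frac{u_i+u_{i+1}}{2\ell_i}\,\|b_{i+1}-b_i\|^2. \tag{20}$$
All $\tau_i$ now equal one number $\tau$, and $B$ is circulant. Its eigenvalues on $\mathbf 1^\perp$ are $0$ and $-\lambda\tau$, each double, where
$$\lambda=\frac{\cos(2\pi/5)-\cos(4\pi/5)}{1-\cos(4\pi/5)}=\frac{\sqrt5-1}2 .$$
Thus $\|B\psi\|^2=-2\lambda\tau Q(\psi)$ on $\mathbf 1^\perp$.

At each time use coordinates with $b_1=\nu$ and $g_1=g_1^0$. In these coordinates $g\to g^0$, by $W\to0$ and Lemma 1(ii). Since $\psi_5=\psi_1=0$, (2) gives $\|\psi\|\le C\|B\psi\|$. Since $\sum\ell_i\psi_i=0$ and $\ell_i/L\to1/5$, we have $\mathbf 1^T\psi=o(\|\psi\|)$. Therefore (3) yields
$$\sum_i\|b_{i+1}-b_i\|^2=(2\lambda\tau+o(1))|K|.$$
Substituting into (20) gives
$$\frac d{dt}\log|K|=-2\lambda\frac{\dot\rho}{\rho}+O\Big(\frac\Phi L\Big)+o\Big(\frac{\dot S}S\Big). \tag{21}$$
Integrating and using (10), we obtain $|K|=S^{-2\lambda+o(1)}$.

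It remains to compare $W$ with $|K|$. Always $|K|\le CW$. Whenever $W>|K|$, the formation is not coherent, and (5) and (9) give $\frac d{dt}\log W\le-cW^{a-1}/L$. By (21), $|\frac d{dt}\log|K||\le CW^a/L$ for large $t$. Since $W\to0$, the ratio $W/|K|$ eventually decreases whenever it exceeds one. Hence $W\asymp|K|$ along the solution.

We conclude that $\dot S=W^a=S^{-2a\lambda+o(1)}$, and so $S=t^{1/(1+2a\lambda)+o(1)}$. This is (18). ∎

## VI. Examples

**The square.** Let $n=4$ and $k_i^*=\pi/2$, and take
$$z_i=\Big[x\cos\frac{i\pi}2,\ x\sin\frac{i\pi}2,\ (-1)^iy\Big]^T,\qquad x>0.$$
All edges have length $\ell=\sqrt{2x^2+4y^2}$, and all errors equal $4y^2/\ell^2$. With $\sigma=(4y^2/\ell^2)^a$, law (1) reduces to
$$\dot x=-2\sigma x/\ell,\qquad \dot y=-4\sigma y/\ell .$$
So $y/x^2$ is constant, and the square can flatten only by shrinking. If $y(0)\neq0$, then $-\dot x\asymp x^{2a}$ and all four agents converge to the center. They arrive in finite time exactly when $a<1/2$. Both $T<\infty$ and $T=\infty$ therefore occur in Theorem 4.

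**The targets simulated in [1].** The decagon with angles of $144^\circ$ falls under Theorem 4 with $W_*=\infty$, so every nonplanar start ends in a collision. The pentagram with angles of $36^\circ$ falls under Theorem 5. Its growth exponent is $1/\sqrt5$ for $a=1$ and about $0.73$ for $a=0.3$. Lowering $a$, which gives finite-time convergence in the plane, makes the divergence in space faster.

**An L-shaped hexagon.** Here $n_c=5$ and $n_r=1$, so $Q$ has signature $(2,1)$ on the slope vectors. By Corollary 1, some arbitrarily small perturbations shrink the hexagon by a fixed amount and others enlarge it. In both of these cases all the angle errors converge to zero.

## VII. Conclusion

We have determined which target formations of the law in [1] are stable in space, for $n\ge4$ and target angles different from $0$ and $\pi$. A small warp changes the angle sum and thereby acts like a sensor bias. The warp itself changes only as the ring moves through its parallel polygons, so an arbitrarily small warp can cause a large displacement.

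Two questions remain open. We do not know whether the bound on $W(0)$ in Theorem 4 can be removed for every convex target. Theorem 3 also leaves open whether laws with memory, or with frames of known handedness, can keep a convex ring stable in space while driving all its angle errors to zero.
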